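# Optimal Worst-Case Robustness of Direct Preference Optimization under Preference Label-Flip Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent defenses for Direct Preference Optimization (DPO) come with deterministic guarantees that hold for every dataset and every set of at most $K=\varepsilon N$ flipped labels. We determine how strong such a guarantee can be for a learner that remains accurate on clean Bradley–Terry data. For log-linear policies on a bounded region, static trimming, reweighting and regularization cannot improve on the $\varepsilon^{1/2}$ deviation of undefended DPO. We construct a defense with deviation $\tilde O(\varepsilon^{3/4})$ for all features and labels, and prove that no learner has a better exponent. More generally, we find the optimal deviation for every dimension, radius and accuracy level, up to a factor $\log^{1/3}(1/\varepsilon)$. This factor disappears for well-spread features. For such features we also solve the problem with an unknown attack budget, where the optimal exponent is exactly $1/\sqrt2$. For arbitrary policy classes, including neural policies, ensembles attain the optimal exponent $2/3$ without any boundedness or curvature assumption.

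## 1 Introduction

DPO (Rafailov et al., 2023) fits a policy directly to offline pairwise comparisons, which exposes it to anyone who can alter them. For log-linear policies, Yang et al. (2026a) showed that a flipped label shifts the DPO gradient by a fixed vector, and built targeted attacks on this identity.

Yang et al. (2026b) used the same identity for defense. Their Trim-$K$ and Soft-Trim-$K$ rules remove or downweight high-impact pairs, optionally with a quadratic regularizer. Their guarantees assume nothing about how the labels were generated, which matters because real annotators need not follow any model. However, these guarantees do not show that defending helps. For example, the closed-form gradient bound for Trim-$K$ is at least the sum of the $K$ largest impact scores divided by $N$, and that quantity already bounds the gradient shift of undefended DPO.

This leaves a basic question: **how little can a learner move under $K$ flips, on every dataset, while still learning the right policy from clean data?**

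We answer it, measuring movement by the average change in the predicted preference probabilities. The table gives the optimal dimension-free rates at small clean error. The first three rows concern log-linear policies on a region of constant radius.

| Learner | Optimal worst-case deviation | Results |
|---|---|---|
| DPO with any static weights and quadratic regularizer | $\Theta(\varepsilon^{1/2})$ | 3.1, 4.4 |
| Any learner, $K$ unknown, well-spread features | $\Theta(\varepsilon^{1/\sqrt2})$ | 3.4, 4.3 |
| Any learner, $K$ known | $\tilde\Theta(\varepsilon^{3/4})$ | 3.3, 4.2 |
| Ensembles over an arbitrary policy class, $K$ known | $\tilde\Theta(\varepsilon^{2/3})$ | 3.5 |

Our defenses return a center of the policies that fit the observed labels. If the best fit has discrepancy $r\ge\varepsilon$, this center moves by about $\sqrt{\varepsilon r}$. It is therefore very stable when the data fit the model. As the fit worsens, we pass gradually to a coarser estimator. Balancing the two effects produces the exponents in the table.

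**Main contributions:**
(1) We give a defense that beats undefended DPO by a polynomial factor in the worst case, and prove that no static reweighting can do so.
(2) We characterize the optimal trade-off between clean error and worst-case deviation.
(3) We show that not knowing $K$ has a polynomial cost, and find its exact exponent for well-spread features.
(4) We obtain near-optimal deterministic guarantees beyond the log-linear model, a direction left open by Yang et al. (2026b).

**Additional related work:** Appendix A compares these results with earlier work and credits the tools we use.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|f\|_q=(N^{-1}\sum_i|f_i|^q)^{1/q}$ for $f\in\mathbb R^N$, where $N\ge2$. The letters $c,C$ denote positive absolute constants, and $c_B>0$ depends only on the logit bound $B$ below.

### 2.1 Log-linear DPO on a Bounded Region

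List the two responses of each pair in an order that does not depend on the label, and set $y_i=1$ if the first is preferred. Consider log-linear policies with features of norm at most one and inverse temperature $\beta$. Let $v_i\in\mathbb R^d$ be half the feature difference of pair $i$, so that $|v_i|\le1$. We call $(v_1,\dots,v_N)$ the *design*.

Let $\theta$ be $2\beta$ times the displacement from the reference parameter. With $\sigma(z)=1/(1+e^{-z})$, the DPO logits, preference probabilities and losses are
$$
z_i(\theta)=\langle v_i,\theta\rangle,\qquad p_i(\theta)=\sigma(z_i(\theta)),\qquad \ell_i(\theta;y_i)=\log(1+e^{z_i(\theta)})-y_iz_i(\theta).
$$
The DPO objective $F_y=N^{-1}\sum_i\ell_i$ has gradient
$$
\nabla F_y(\theta)=\frac1N\sum_i(p_i(\theta)-y_i)v_i .
$$
Thus $K$ flips shift the gradient by a fixed vector of norm at most $K/N$ (Yang et al., 2026a).

**Assumption 2.1 (Bounded region).** For some $R,B\ge1$, the true and learned parameters lie in
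$$
\Theta=\{\theta:\ |\theta|\le R,\ \max_i|z_i(\theta)|\le B\}.
$$

The choice $B=R$ gives the ball used by Yang et al. (2026b). No lower bound on the feature covariance is needed. Put $\kappa=1/\sigma'(B)\ge\max\{4,B\}$. For $\theta,\theta'\in\Theta$,
$$
\kappa^{-1}|z_i(\theta)-z_i(\theta')|\le|p_i(\theta)-p_i(\theta')|\le\tfrac14|z_i(\theta)-z_i(\theta')|. \tag{1}
$$

We compare policies by the average total variation distance between their preference predictions,
$$
D(\theta,\theta')=\|p(\theta)-p(\theta')\|_1 .
$$

A design is *$\nu$-spread* if $\|z(\theta)\|_2\le\nu\|z(\theta)\|_1$ for all $\theta$. We assume this only where stated.

On a $\nu$-spread design, the average two-candidate policy KL is at most $(\nu\kappa D)^2/(8\beta^2)$, because Bernoulli laws with logits $x,x'$ have KL at most $(x-x')^2/8$. With a uniform reference and $\beta=1$, it is at least $2D^2$ by Pinsker's inequality. Our hard designs are spread, so on spread designs the optimal KL exponents are twice those for $D$.

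### 2.2 Budgeted Attacks and Worst-Case Guarantees

A learner is a map $\Phi:\{0,1\}^N\to\Theta$, which may depend on the design. Write $Y\sim\theta$ if the labels $Y_i$ are independent with means $p_i(\theta)$, as in the Bradley–Terry model. With $d_H$ the Hamming distance, define
$$
\mathrm{Sens}_K(\Phi)=\max_{d_H(y,y')\le K}D(\Phi(y),\Phi(y')),\qquad
\mathrm{Err}(\Phi)=\sup_{\theta\in\Theta}\mathbb E_{Y\sim\theta}D(\Phi(Y),\theta).
$$
For a randomized learner, each distance is averaged over its seed.

These quantities play the roles of the surviving attack effect and the clean defense bias of Yang et al. (2026b). The sensitivity is a certificate that holds for all labels. The model is used only to require that the learner learns. On model data, the expected error under any attack is at most $\mathrm{Err}+\mathrm{Sens}_K$.

One could instead require $D(\Phi(y'),\mathrm{DPO}(y))\le t$ whenever $d_H(y,y')\le K$. The triangle inequality then gives $\mathrm{Sens}_K(\mathrm{DPO})\le2t$. Under that criterion no defense gains more than a factor of two, which is why we use the pair $(\mathrm{Err},\mathrm{Sens}_K)$.

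When $K$ is known, we take $\varepsilon=K/N\in(0,1/4]$ and set $L=2+\log(1/\varepsilon)$. For a clean error level $\alpha\in(0,1]$, the optimal sensitivity will be
$$
\boxed{\ \Gamma=\min\Big\{\varepsilon\sqrt d,\ \ \frac{R\varepsilon}{\alpha},\ \ (R\varepsilon^3)^{1/4},\ \ \varepsilon^{2/3}\Big\}\ } \tag{2}
$$
up to a factor $L^{1/3}$ and constants depending on $B$.

## 3 Methods

Supporting lemmas are in Appendix B, and the proofs of the main results are in Appendix C.

### 3.1 Static Defenses

Static methods attain the first two terms of (2). Define regularized DPO by
$$
h_\lambda(y)=\arg\min_{\theta\in\Theta}\Big\{F_y(\theta)+\frac\lambda2|\theta|^2\Big\}.
$$

For the second method, discard the zero vectors $v_i$ and work in the span of the rest. There are *$\ell_1$ Lewis weights* $\omega_i>0$ (Lewis, 1978; Cohen and Peng, 2015) such that
$$
\omega_i^2=v_i^\top H_\omega^{-1}v_i,\qquad H_\omega=\sum_i v_iv_i^\top/\omega_i,\qquad \sum_i\omega_i\le d .
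$$
Lewis-weighted DPO minimizes $\sum_i\ell_i/\omega_i$ over $\Theta$.

**Proposition 3.1 (Static defenses).** For every design:

1. Undefended DPO has $\mathrm{Sens}_K\le\kappa\sqrt\varepsilon$.
2. Lewis-weighted DPO has $\mathrm{Sens}_K\le\kappa\varepsilon\sqrt d$ and $\mathrm{Err}\le\kappa\sqrt{d/N}$.
3. Regularized DPO with $\lambda=\alpha^2/(\kappa R^2)$ has $\mathrm{Sens}_K\le\kappa R\varepsilon/\alpha$. It has $\mathrm{Err}\le\alpha$ if $N\ge\kappa^2R^2/\alpha^4$.

For constant $R$, regularization reaches sensitivity $\varepsilon^{3/4}$ at the price of clean error $\varepsilon^{1/4}$. The next method keeps this sensitivity, up to a logarithm, and removes the error.

### 3.2 Center-$K$ Robust-DPO

Fix $\eta>0$ and an $\eta$-net $\theta_1,\dots,\theta_M$ of $(\Theta,D)$. By Lemma B.1, its size can be bounded independently of $d$ and $N$. Write $z^j=z(\theta_j)$ and $p^j=p(\theta_j)$. Score each candidate by
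$$
\rho_j(y)=\max\Big\{\max_{l,l'}\Big|\frac1N\sum_i\operatorname{sign}(p^l_i-p^{l'}_i)(y_i-p^j_i)\Big|,\ \ |\nabla F_y(\theta_j)|\Big\}\in[0,1]. \tag{3}
$$
Let $\rho_*(y)=\min_j\rho_j(y)$. On clean model data, $\rho_*$ is with high probability at most
$$
\zeta=\eta+2\sqrt{\log(MN)/N}.
$$

Set $q=L/(L-1)$ and $a_j(y)=\kappa\rho_j(y)^{1/q}$. On the convex set $Z=z(\Theta)$, define the *center*
$$
\mathsf c(y)=\arg\min_{f\in Z}\ \max_j\big\{\|f-z^j\|_q^2-4a_j(y)^2\big\}. \tag{4}
$$
Choose a threshold $r\ge2\varepsilon$ and a fallback learner $h$. Center-$K$ outputs a parameter in $\Theta$ with logits
$$
t(y)\,\mathsf c(y)+(1-t(y))\,z(h(y)),\qquad t(y)=\min\{1,\max\{0,\,2-\rho_*(y)/r\}\}. \tag{5}
$$

**Theorem 3.2 (Worst-case robustness of Center-$K$).** For every design,
$$
\mathrm{Sens}_K\le C\kappa\cdot
\begin{cases}
\sqrt{L\varepsilon r}+\varepsilon\sqrt{R/r}, & \text{if } h=h_{r/R},\\[2pt]
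\sqrt{L\varepsilon r}+\varepsilon/r, & \text{if } h\equiv0 .
\end{cases}
$$
Suppose also that $\zeta\le r/2$ and $Y\sim\theta$. With probability at least $1-2/N^2$, every $y$ with $d_H(y,Y)\le K$ satisfies
$$
D(\Phi(y),\theta)\le\kappa\big(\zeta+d_H(y,Y)/N\big)^{1/q}\le e\kappa(\zeta+\varepsilon).
$$

Thus the same learner has a certificate on all data and error linear in $\varepsilon$ on attacked model data. Optimizing $r$ and combining with Proposition 3.1 gives the upper half of our main result.

**Corollary 3.3 (Achievability with a known budget).** There is $N_0=N_0(\varepsilon,\alpha,R,B)$ such that every design with $N\ge N_0$ admits a deterministic learner with
$$
\mathrm{Err}\le\alpha,\qquad \mathrm{Sens}_K\le C\kappa L^{1/3}\,\Gamma .
$$
On $\nu$-spread designs, $L^{1/3}$ can be replaced by $\nu$, with $N_0$ also depending on $\nu$.

Center-$K$ evaluates $M$ scores and solves two convex programs. For fixed $\varepsilon,\alpha,R,B$, their size is polynomial in $N$ and $d$. The net can, however, be exponentially large in $R/\eta$.

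### 3.3 Multiscale-Center Robust-DPO

Center-$K$ needs $K$ to choose its threshold. Without $K$, we use all thresholds and retain more directions as the fit improves. Assume that the design is nonzero and $\nu$-spread, and set
$$
\chi=1/\sqrt2,\qquad f_j=\frac{z^j}{\nu\kappa},\qquad a_j(y)=\rho_j(y)+\frac1N,\qquad u(y)=\min_ja_j(y).
$$

For $r\in2^{\mathbb Z}$, let $E_r$ be the span of the top $\lceil r^{-2\chi}\rceil$ left singular vectors of the $N\times d$ design matrix, or its whole column space if the rank is smaller. Equip $E_r$ with the inner product $\langle f,g\rangle_N=N^{-1}\sum_if_ig_i$, and let $P_r$ be the orthogonal projection onto it. Let $g_r$ be a centered isotropic Gaussian vector in $E_r$ with $\mathbb E\|g_r\|_2^2=r^2$. Define
$$
\bar{\mathsf c}_r(y)=\mathbb E\ \arg\min_{f\in E_r}\Big[\max_j\big\{\|f-P_rf_j\|_2^2-4a_j(y)^2\big\}-2\langle g_r,f\rangle_N\Big].
$$

The weights $\varphi_r(u)=\max\{0,1-|\log_2(u/r)|\}$ sum to one over $r\in2^{\mathbb Z}$. Set
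$$
T(y)=\sum_r\varphi_r(u(y))\,\bar{\mathsf c}_r(y).
$$
The output logits are the Euclidean projection of $\nu\kappa T(y)$ onto $Z$. This learner is deterministic and does not use $K$.

**Theorem 3.4 (Robustness at all budgets).** On every $\nu$-spread design, Multiscale-Center satisfies $\mathrm{Err}\le C\nu\kappa R\,\zeta^{1/\sqrt2}$ and
$$
\mathrm{Sens}_K\le C\nu\kappa R\,(K/N)^{1/\sqrt2}\qquad\text{for every }1\le K\le N .
$$

With $\eta=N^{-1/4}$, the clean error tends to zero as $N\to\infty$, uniformly in the dimension.

### 3.4 Extension to Nonlinear Policies

Let $\mathcal P\subseteq[0,1]^N$ be the set of preference vectors induced by an arbitrary policy class. An *ensemble* is a weighted collection of policies from the class, and it predicts their average preference vector. We measure error and sensitivity by $\|\cdot\|_1$ on these vectors.

Take an $\eta$-net $p^1,\dots,p^M$ of $\mathcal P$ and drop the gradient term from (3). Apply (4) and (5) to probabilities in place of logits, with $Z=\operatorname{conv}\{p^j\}$, $a_j=\rho_j^{1/q}$, fallback $p^1$, and $r=2(\varepsilon/L)^{1/3}$.

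**Theorem 3.5 (Arbitrary policy classes).** For every policy class, this ensemble learner has
$$
\mathrm{Sens}_K\le CL^{1/3}\varepsilon^{2/3}.
$$
If $\zeta\le r/2$, it has $\mathrm{Err}\le C\zeta^{1/q}$. Conversely, for each rational $\varepsilon\le1/4$ there are classes, with arbitrarily large $N$, on which every ensemble learner with $\mathrm{Err}\le c$ has $\mathrm{Sens}_K\ge c\,\varepsilon^{2/3}$.

The complexity of the class enters only through $\zeta$. It does not affect the certificate.

## 4 Lower Bounds

By Kashin's theorem (Kashin, 1977), there is an absolute constant $\nu_0$ with the following property. For each even $n=2k$, there is an $n\times k$ matrix $U$ with orthonormal columns such that
$$
\sum_{i=1}^n|(U\theta)_i|\ge\sqrt n\,|\theta|/\nu_0\qquad\text{for all }\theta\in\mathbb R^k .
$$

For $N=mn$, let $\mathcal V_n$ be the design that repeats each row of $U$ in a block of $m$ pairs. The rows have norm at most one, so the design is realized by giving the two responses the features $\pm v_i$. It is $\nu_0$-spread. If $d>k$, we pad it with zero coordinates, which affect nothing.

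The lower bounds for general learners all follow from one inequality linking two attack budgets.

**Theorem 4.1 (Two-budget inequality).** Let $b=\min\{1,R/\sqrt n\}$. On $\mathcal V_n$, every learner, possibly randomized, satisfies for every integer $K\ge1$
$$
\frac{\mathrm{Err}+2\,\mathrm{Sens}_{nK}}{b}+\frac{3\,\mathrm{Sens}_K}{(K/N)\sqrt n}\ \ge\ c_1:=\frac1{9\kappa\nu_0}. \tag{6}
$$

Stability at the larger budget forces the learner to track $\theta$ in a neighborhood of the model. Tracking $k$ directions in that neighborhood forces a large response to some attack of the smaller budget.

**Theorem 4.2 (Optimality with a known budget).** Let $\alpha\le c_1/4$. For every $d,R,\varepsilon$, there is an even $n\le2d$ with the following property. Whenever $n$ divides $N$ and $K=\varepsilon N$ is an integer, every learner on $\mathcal V_n$ with $\mathrm{Err}\le\alpha$ has
$$
\mathrm{Sens}_K\ge c_B\,\Gamma .
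$$

**Theorem 4.3 (Optimality with an unknown budget).** Let $\chi=1/\sqrt2$, $\chi'\in[\chi,1]$ and $N\ge n^2$. Suppose a learner on $\mathcal V_n$ has $\mathrm{Err}\le c_1/(2\sqrt n)$ and $\mathrm{Sens}_K\le A(K/N)^{\chi'}$ for all $K\ge1$. Then
$$
A\ge c_B\,n^{\chi(\chi'-\chi)} .
$$
In particular, no exponent above $1/\sqrt2$ admits a dimension-free constant.

Finally, call a learner *static* if it minimizes $\sum_iw_i\ell_i+\frac\lambda2|\theta|^2$ over $\Theta$, where $w_i,\lambda\ge0$ do not depend on the labels and the objective is strictly convex. This covers the objectives of Trim-$K$, Soft-Trim-$K$ and their regularized variants.

**Theorem 4.4 (Limit of static defenses).** Let $R=B=1$, $n=2\lceil1/\varepsilon\rceil$ and $d=n/2$. Every static learner on $\mathcal V_n$ has
$$
\mathrm{Err}+\mathrm{Sens}_K\ge c\sqrt\varepsilon .
$$

## 5 Conclusion

We have determined the limits of deterministic robustness for preference learning under label flips. On a region of constant radius, static defenses stop at exponent $1/2$ and the best defense reaches $3/4$. On spread designs, the best defense without knowledge of the budget reaches $1/\sqrt2$. For arbitrary policy classes, ensembles reach the optimal exponent $2/3$.

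These guarantees concern the final output of a learner, and our constructions are not practical training procedures. We do not know whether the exponent $3/4$ is attainable in time polynomial in $1/\varepsilon$. It also remains open whether $1/\sqrt2$ is attainable without spread, and whether the logarithm in Corollary 3.3 is necessary.

## A Introduction: Additional Related Work

### A.1 Robust Alignment and Stable Estimation

Zhou et al. (2025) obtain a $\sqrt\varepsilon$ corruption term for log-linear DPO under adaptive flips. Weng et al. (2025) obtain a linear term under the weaker Huber model. Both assume Bradley–Terry labels before the attack, whereas our sensitivity bounds hold for all labels. Rosenfeld et al. (2020) and Levine and Feizi (2021) certify individual classifications against poisoning, with data-dependent radii.

The closest statistical notion is the empirical sensitivity of Iverson et al. (2026). For Gaussian mean estimators with optimal error, they prove a nearly tight lower bound of order $\varepsilon+\sqrt{\varepsilon d/N}$ on the response to attacks on a typical sample. Chakraborty et al. (2026) study estimation under algorithmic stability constraints. Our exponents come from requiring stability at datasets outside the model, and they persist as $N\to\infty$.

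### A.2 Origins of the Techniques

The sign tests in (3) are those of Yatracos (1985). Centers in uniformly convex spaces are a classical tool for constructing uniformly continuous retractions (Benyamini and Lindenstrauss, 2000). Falling back when a stability test fails resembles propose-test-release (Dwork and Lei, 2009). Medina (2022) builds Hölder retractions onto very flat convex sets by using more dimensions closer to the set. Gaussian smoothing of an optimizer appears in Berthet et al. (2020).

Theorem 4.1 follows the strategy of smoothing and differentiating an approximate retraction (Lindenstrauss, 1964; Johnson and Lindenstrauss, 1984). Begun (1999) and Naor (2020) study the related almost-extension problem. The integration by parts is in the spirit of fingerprinting lemmas (Bun et al., 2017).

## B Methods: Supporting Lemmas

**Lemma B.1 (Nets and scores).** There is an $\eta$-net with $\log M\le\lceil R^2/\eta^2\rceil\log(1+R/\eta)$. For any net, the scores (3) satisfy:

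1. $|\rho_j(y)-\rho_j(y')|\le d_H(y,y')/N$.
2. $\|p^j-p^l\|_1\le\rho_j(y)+\rho_l(y)$ for every $y$.
3. If $Y\sim\theta$ and $D(\theta,\theta_j)\le\eta$, then $\rho_j(Y)\le\zeta$ with probability at least $1-2/N^2$.

*Proof.* Let $P$ project onto the top $k=\min\{d,\lceil R^2/\eta^2\rceil\}$ eigenvectors of $N^{-1}\sum_iv_iv_i^\top$. This matrix has trace at most one, so the remaining eigenvalues are at most $\eta^2/R^2$. Hence, on $\Theta$,
$$
\|z(\theta)-z(\theta')\|_2\le|P(\theta-\theta')|+2\eta .
$$
A maximal $2\eta$-separated subset of $P\Theta$ has at most $(1+R/\eta)^k$ points. Choosing a preimage in $\Theta$ for each gives an $\eta$-net, by (1).

Part 1 holds because one label changes each term of (3) by at most $1/N$. For part 2, apply the test $\operatorname{sign}(p^j-p^l)$ to $p^j-p^l=(y-p^l)-(y-p^j)$.

For part 3, replacing $p^j$ by $p(\theta)$ in the residuals changes each term by at most $\eta$. Put $t=\sqrt{\log(MN)/N}$. By Hoeffding's inequality, all sign tests of $Y-p(\theta)$ are at most $t$ except with probability $M^2e^{-2Nt^2}=N^{-2}$. Also $\mathbb E|\nabla F_Y(\theta)|\le1/(2\sqrt N)\le t$. By the bounded-differences inequality, this norm exceeds $2t$ with probability at most $N^{-2}$. ∎

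**Lemma B.2 (Regularized DPO).** For every $\theta\in\Theta$ and all $y,y'$ with $d_H(y,y')\le K$,
$$
\|z(h_\lambda(y))-z(h_\lambda(y'))\|_2\le\frac\varepsilon2\sqrt{\frac\kappa\lambda},\qquad
\|z(h_\lambda(y))-z(\theta)\|_2\le\frac{|\nabla F_y(\theta)|+\lambda R}2\sqrt{\frac\kappa\lambda}.
$$

*Proof.* Let $\Delta$ be the parameter difference in either claim. The first-order optimality conditions on $\Theta$ and (1) give
$$
\kappa^{-1}\|z(\Delta)\|_2^2+\lambda|\Delta|^2\le s|\Delta| .
$$
Here $s=\varepsilon$ in the first case, and $s=|\nabla F_y(\theta)+\lambda\theta|$ in the second. Both claims follow from $s|\Delta|-\lambda|\Delta|^2\le s^2/(4\lambda)$. ∎

For the next two lemmas, fix $q\in(1,2]$, a closed convex set $\mathcal C\subseteq\mathbb R^N$, and points $f_1,\dots,f_M\in\mathcal C$. Call $a\in[0,\infty)^M$ *admissible* if $\|f_j-f_l\|_q\le a_j+a_l$ for all $j,l$. Define
$$
\Psi_a(f)=\max_j\{\|f-f_j\|_q^2-4a_j^2\},\qquad \mathsf c_a=\arg\min_{f\in\mathcal C}\Psi_a(f).
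$$
Let $a,a'$ be admissible, with $\max_j|a_j-a_j'|\le\delta$. Let $u\ge\max\{\delta,\min_ja_j,\min_ja'_j\}$.

**Lemma B.3 (Stability of centers).**

1. $\|\mathsf c_a-f_j\|_q\le2a_j$ for every $j$.
2. If $\|f-\mathsf c_{a'}\|_q\le s$, then $\Psi_a(f)-\Psi_{a'}(f)\le\delta(60u+8s)$.
3. $\|\mathsf c_a-\mathsf c_{a'}\|_q^2\le120\,\delta u/(q-1)$.

*Proof.* For $1<q\le2$, Ball et al. (1994) prove
$$
\tfrac12\big(\|f+g\|_q^2+\|f-g\|_q^2\big)\ge\|f\|_q^2+(q-1)\|g\|_q^2 .
$$
This midpoint inequality passes to the maximum defining $\Psi_a$. The minimizer is therefore unique, and comparing it with a midpoint gives
$$
\Psi_a(f)\ge\Psi_a(\mathsf c_a)+\tfrac{q-1}2\|f-\mathsf c_a\|_q^2\qquad(f\in\mathcal C). \tag{7}
$$

Let $j_0$ minimize $a_j$. Admissibility gives $\|f_{j_0}-f_j\|_q\le2a_j$ for all $j$. Thus $\Psi_a(\mathsf c_a)\le\Psi_a(f_{j_0})\le0$, which is part 1.

For part 2, part 1 gives $\|f-f_{j_0}\|_q\le s+2a'_{j_0}\le s+4u$. Let $j$ attain the maximum in $\Psi_a(f)$. Since $\Psi_a(f)\ge-4a_{j_0}^2\ge-4u^2$,
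$$
2a_j\le\|f-f_j\|_q+2u\le(s+4u)+(u+a_j)+2u .
$$
Hence $a_j\le s+7u$, and
$$
\Psi_a(f)-\Psi_{a'}(f)\le4(a_j'^2-a_j^2)\le4\delta(2a_j+\delta)\le\delta(60u+8s).
$$

For part 3, add (7) for $a$ at $\mathsf c_{a'}$ to (7) for $a'$ at $\mathsf c_a$. Then apply part 2 in both directions with $s=0$. ∎

**Lemma B.4 (Smoothed centers).** Let $q=2$, and let $\mathcal C$ be a subspace of dimension $k\ge1$. For $g\in\mathcal C$, let $\mathsf c_a(g)$ minimize $\Psi_a(f)-2\langle g,f\rangle_N$ over $\mathcal C$. Put $\bar{\mathsf c}_a=\mathbb E\,\mathsf c_a(r\gamma/\sqrt k)$, where $\gamma$ is a standard Gaussian vector in $(\mathcal C,\langle\cdot,\cdot\rangle_N)$. Then
$$
\|\bar{\mathsf c}_a-f_j\|_2\le2a_j+r,\qquad
\|\bar{\mathsf c}_a-\bar{\mathsf c}_{a'}\|_2\le C\min\Big\{\sqrt{\delta(u+r)},\ \ \delta\sqrt k\,\frac{u+r}r\Big\}.
$$

*Proof.* The function $\Psi_a-\|\cdot\|_2^2$ is a maximum of affine functions. So $g\mapsto\mathsf c_a(g)$ is a proximal map and is 1-Lipschitz. The optimal value $V_a(g)$ is differentiable, with gradient $-2\mathsf c_a(g)$. The first claim follows from Lemma B.3(1) and $\mathbb E\|r\gamma/\sqrt k\|_2\le r$.

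Put $\xi(g)=\delta(60u+8\|g\|_2)$. Apply Lemma B.3(2) with $s=\|g\|_2$, in both directions. Together with (7) for the tilted objectives, this gives
$$
|V_a(g)-V_{a'}(g)|\le\xi(g),\qquad\|\mathsf c_a(g)-\mathsf c_{a'}(g)\|_2^2\le2\xi(g).
$$
Averaging the second inequality gives the square-root bound.

For the other bound, let $w\in\mathcal C$ with $\|w\|_2=1$. Gaussian integration by parts gives
$$
\langle\bar{\mathsf c}_a-\bar{\mathsf c}_{a'},w\rangle_N=-\frac{\sqrt k}{2r}\,\mathbb E\big[(V_a-V_{a'})(r\gamma/\sqrt k)\,\langle\gamma,w\rangle_N\big].
$$
By Cauchy–Schwarz, the right side is at most $\frac{\sqrt k}{2r}\,\delta(60u+8r)$. ∎

## C Methods and Lower Bounds: Proofs

### C.1 Proof of Proposition 3.1

For undefended DPO, let $\Delta$ be the difference of the minimizers at $y$ and $y'$. Optimality and (1) give
$$
\kappa^{-1}\|z(\Delta)\|_2^2\le\langle y-y',z(\Delta)\rangle_N\le\sqrt\varepsilon\,\|z(\Delta)\|_2 .
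$$
This proves part 1.

For Lewis-weighted DPO, allow fractional labels $y,y'\in[0,1]^N$. The same argument gives
$$
|H_\omega^{1/2}\Delta|\le\kappa\Big|\sum_i(y_i-y_i')\,H_\omega^{-1/2}v_i/\omega_i\Big| .
$$
Each $H_\omega^{-1/2}v_i/\omega_i$ is a unit vector. By Cauchy–Schwarz, $\sum_i|\langle v_i,\Delta\rangle|\le\sqrt d\,|H_\omega^{1/2}\Delta|$. Under $K$ flips the displayed sum has norm at most $K$, which gives the sensitivity bound.

For the error bound, take $y=Y\sim\theta$ and $y'=p(\theta)$, at which $\theta$ is a minimizer. The sum then has independent centered terms and expected norm at most $\sqrt N/2$. This proves part 2.

Part 3 follows from Lemma B.2, since $\sqrt{\kappa/\lambda}=\kappa R/\alpha$ and $\mathbb E|\nabla F_Y(\theta)|\le1/(2\sqrt N)$. ∎

### C.2 Proof of Theorem 3.2

By (1), Lemma B.1(2), and subadditivity of $x\mapsto x^{1/q}$,
$$
\|z^j-z^l\|_q\le\kappa\|p^j-p^l\|_1^{1/q}\le a_j(y)+a_l(y).
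$$
So $a(y)$ is admissible for every $y$. Since $1/q=1-1/L$, we also have
$$
x^{1/q}\le ex\qquad\text{for }x\ge\varepsilon. \tag{8}
$$

Fix $y,y'$ with $d_H(y,y')\le K$, and use primes for quantities evaluated at $y'$. Lemma B.1(1) and (8) give $|a_j-a_j'|\le e\kappa\varepsilon$ and $|t-t'|\le\varepsilon/r$. With $g=z(h(y))$, the difference of the output logits is
$$
t'(\mathsf c-\mathsf c')+(1-t')(g-g')+(t-t')(\mathsf c-g). \tag{9}
$$

The middle term vanishes for $h\equiv0$. For $h=h_{r/R}$, Lemma B.2 bounds its norm by $\varepsilon\sqrt{\kappa R/r}$. This settles the case $t=t'=0$.

Otherwise, both $\rho_*$ and $\rho_*'$ are at most $2r+\varepsilon\le3r$. Let $j_0$ minimize $\rho_j(y)$. Lemma B.3, with $\delta=e\kappa\varepsilon$ and $u=3e\kappa r$, gives
$$
\|\mathsf c-\mathsf c'\|_1\le C\kappa\sqrt{L\varepsilon r},\qquad\|\mathsf c-z^{j_0}\|_1\le6e\kappa r .
$$

It remains to bound $\|\mathsf c-g\|_1$. For $h\equiv0$, it is at most $B\le\kappa$. For $h=h_{r/R}$, the score gives $|\nabla F_y(\theta_{j_0})|\le3r$. Lemma B.2 then gives $\|g-z^{j_0}\|_2\le2\sqrt{\kappa Rr}$, so
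$$
\|\mathsf c-g\|_1\le6e\kappa r+2\sqrt{\kappa Rr}.
$$
Substituting into (9), and using (1) and $\varepsilon\le\sqrt{L\varepsilon r}$, proves both sensitivity bounds.

For accuracy, choose $j$ with $D(\theta,\theta_j)\le\eta$ and work on the event in Lemma B.1(3). Put $x=\zeta+d_H(y,Y)/N$. Then $\rho_j(y)\le x\le r$, so $t(y)=1$. By Lemma B.3(1) and (1),
$$
D(\Phi(y),\theta)\le\eta+\tfrac\kappa2x^{1/q}.
$$
If $x\le1$, this is at most $\kappa x^{1/q}$. If $x>1$, the claim is trivial because $D\le1$. The last inequality of the theorem is (8). ∎

### C.3 Proof of Corollary 3.3

Use the method corresponding to the smallest term of (2). Proposition 3.1 handles the first two terms. If the first is smallest, then $d\le\varepsilon^{-2/3}$, so the required sample size is bounded independently of $d$.

For the third term, take $h=h_{r/R}$ and $r=2\sqrt{R\varepsilon/L}$. For the fourth, take $h\equiv0$ and $r=2(\varepsilon/L)^{1/3}$. Both thresholds are at least $2\varepsilon$, because $\varepsilon L\le1\le R$. Theorem 3.2 gives sensitivities $C\kappa(LR\varepsilon^3)^{1/4}$ and $C\kappa L^{1/3}\varepsilon^{2/3}$, respectively.

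By Lemma B.1, we can choose first $\eta$ and then $N_0$ so that $\zeta\le r/2$ and $\kappa\zeta^{1/q}+2/N^2\le\alpha$. This gives $\mathrm{Err}\le\alpha$.

On a $\nu$-spread design, take $q=2$ and $a_j=\nu\kappa\rho_j$, which is admissible by (1) and Lemma B.1(2). Section C.2 then applies with $\delta=\nu\kappa\varepsilon$, $u=3\nu\kappa r$ and $q-1=1$. Replacing $L$ by $1$ in the thresholds gives the last claim. ∎

### C.4 Proof of Theorem 3.4

The vector $a(y)$ is admissible for the points $f_j$ in $\|\cdot\|_2$, and hence for their projections $P_rf_j$. The trace bound in Lemma B.1 gives $\|f_j-P_rf_j\|_2\le Rr^\chi$.

Write $u=u(y)\le2$, and let $j_0$ attain this minimum. For $u/2\le r\le4u$, Lemma B.4 gives
$$
\|\bar{\mathsf c}_r(y)-f_{j_0}\|_2\le2u+r+Rr^\chi\le CRu^\chi. \tag{10}
$$
Average over $r$, and use $\|f_{j_0}-f_j\|_2\le2a_j(y)$ and $u\le a_j(y)\le2$. This gives
$$
\|T(y)-f_j\|_2\le CR\,a_j(y)^\chi\qquad\text{for every }j. \tag{11}
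$$
Projection onto $Z$ is nonexpansive and fixes each $z^j$. So (11) and Lemma B.1(3) give the error bound.

For sensitivity, put $\varepsilon=K/N$ and let $d_H(y,y')\le K$. It suffices to show $\|T(y)-T(y')\|_2\le CR\varepsilon^\chi$. By symmetry and Lemma B.1(1), we may assume $u\le u':=u(y')\le u+\varepsilon$.

If $u\le\varepsilon$, apply (11) at both $y$ and $y'$ with $j=j_0$. This gives the claim.

If $u>\varepsilon$, then $u'\le2u$. Only the at most three scales in $(u/2,4u)$ have nonzero weight at $y$ or $y'$. Since the weights sum to one,
$$
T(y)-T(y')=\sum_r\varphi_r(u')\big(\bar{\mathsf c}_r(y)-\bar{\mathsf c}_r(y')\big)+\sum_r\big(\varphi_r(u)-\varphi_r(u')\big)\big(\bar{\mathsf c}_r(y)-f_{j_0}\big).
$$
Each weight changes by at most $2\varepsilon/u$. By (10), the second sum has norm at most $CR\varepsilon u^{\chi-1}\le CR\varepsilon^\chi$.

At these scales $\dim E_r\le Cu^{-2\chi}$. Lemma B.4 therefore bounds the first sum by
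$$
C\min\{\sqrt{\varepsilon u},\ \varepsilon u^{-\chi}\}.
$$
If $u\le\varepsilon^{2\chi-1}$, the first entry is at most $\varepsilon^\chi$. Otherwise, the second entry is at most $\varepsilon^{1-2\chi^2+\chi}=\varepsilon^\chi$, because $2\chi^2=1$. ∎

### C.5 Proof of Theorem 4.1

Work in $\mathbb R^k$. Write $S_J=\mathrm{Sens}_J$ and $\Lambda=\kappa\nu_0\sqrt n$. Kashin's inequality and (1) give
$$
|\theta-\theta'|\le\Lambda\,D(\theta,\theta')\qquad(\theta,\theta'\in\Theta). \tag{12}
$$

**Step 1: average over labels.** For $x\in\mathbb R^n$, let $Y(x)$ have independent labels, with mean $\sigma(x_i)$ in block $i$. Put $G(x)=\mathbb E\,\Phi(Y(x))\in\mathbb R^k$. By (12),
$$
|G(U\theta)-\theta|\le\Lambda\,\mathrm{Err}\qquad(\theta\in\Theta).
$$

Couple $Y(x)$ and $Y(x')$ through common uniform variables. Their expected Hamming distance is at most $\frac m4\sum_i|x_i-x_i'|$. Label vectors at Hamming distance $t$ are joined by $\lceil t/J\rceil$ steps of at most $J$ flips. Hence, for every integer $J\ge1$,
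$$
|G(x)-G(x')|\le\Lambda S_J\Big(1+\frac m{4J}\sum_i|x_i-x_i'|\Big). \tag{13}
$$

**Step 2: smooth at the scale of one attack.** Let $\varepsilon=K/N$ and $s=4K/m=4\varepsilon n$. Define $\bar G(x)=\mathbb E\,G(x+w)$, where $w$ is uniform on $[-s/2,s/2]^n$.

The map $\bar G$ is continuously differentiable. Its $i$th partial derivative is $1/s$ times an average of differences of $G$ at points that differ by $s$ in coordinate $i$. By (13) with $J=K$, this derivative has norm at most $2\Lambda S_K/s$. The Jacobian therefore has Frobenius norm
$$
\|\nabla\bar G\|_F\le\frac{\Lambda S_K}{2\varepsilon\sqrt n}. \tag{14}
$$

Since $\sum_i|w_i|\le ns$, applying (13) with $J=nK$ gives $|\bar G-G|\le2\Lambda S_{nK}$. Thus
$$
|\bar G(U\theta)-\theta|\le\Lambda(\mathrm{Err}+2S_{nK})\qquad(\theta\in\Theta). \tag{15}
$$

**Step 3: choose a random parameter.** Let $\Theta_0=\{\theta:\max_i|(U\theta)_i|\le b\}$. Its points have norm at most $b\sqrt n\le R$ and logits at most $b\le B$, so $\Theta_0\subseteq\Theta$.

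Every $k$-dimensional central section of $[-b,b]^n$ has volume at least $(2b)^k$ (Vaaler, 1979). Since $U$ is an isometry, $\operatorname{vol}\Theta_0\ge(2b)^k$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$, and let $\mathbb B^k$ be the unit ball. Urysohn's inequality (Pisier, 1989) is the first step in
$$
\mathbb E\sup_{\theta\in\Theta_0}\langle\theta,\gamma\rangle\ \ge\ \mathbb E|\gamma|\Big(\frac{\operatorname{vol}\Theta_0}{\operatorname{vol}\mathbb B^k}\Big)^{1/k}\ \ge\ \sqrt{\frac k2}\cdot2b\sqrt{\frac k{2\pi e}}\ \ge\ \frac{bk}3 .
$$

Let $Q(\gamma)$ be the Euclidean projection of $6b\gamma$ onto $\Theta_0$. The map $Q$ is $6b$-Lipschitz, and $Q(\gamma)$ maximizes $6b\langle\theta,\gamma\rangle-|\theta|^2/2$ over $\Theta_0$. Since $|\theta|^2/2\le b^2k$ on $\Theta_0$,
$$
\mathbb E\langle Q(\gamma),\gamma\rangle\ge\frac{bk}3-\frac{bk}6=\frac{bk}6. \tag{16}
$$

**Step 4: integrate by parts.** By (15), (16) and $\mathbb E|\gamma|\le\sqrt k$,
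$$
\mathbb E\langle\bar G(UQ(\gamma)),\gamma\rangle\ge\frac{bk}6-\sqrt k\,\Lambda(\mathrm{Err}+2S_{nK}).
$$
The map $\gamma\mapsto\bar G(UQ(\gamma))$ is Lipschitz. By Gaussian integration by parts, the left side equals $\mathbb E\operatorname{tr}(\nabla\bar G\,U\,\nabla Q)$. Using (14) and $\|U\nabla Q\|_F\le6b\sqrt k$, this is at most
$$
\frac{3b\sqrt k\,\Lambda S_K}{\varepsilon\sqrt n}.
$$
Divide by $b\sqrt k\,\Lambda$. Since $\sqrt k/(6\Lambda)=1/(6\sqrt2\,\kappa\nu_0)\ge c_1$, inequality (6) follows. ∎

### C.6 Proof of Theorem 4.2

Put
$$
A=\min\Big\{\sqrt{2d},\ \frac{c_1R}{2\alpha},\ (R/\varepsilon)^{1/4},\ \varepsilon^{-1/3}\Big\}\ge\sqrt2 .
$$
Let $n$ be the largest even integer at most $A^2$, so that $n\ge A^2/2$. Then
$$
\frac\alpha b=\max\Big\{\alpha,\frac{\alpha\sqrt n}R\Big\}\le\frac{c_1}2,\qquad
\frac nb=\max\Big\{n,\frac{n^{3/2}}R\Big\}\le\frac1{\varepsilon\sqrt n}.
$$
The triangle inequality gives $S_{nK}\le nS_K$. So (6) yields $c_1/2\le5S_K/(\varepsilon\sqrt n)$, and hence $S_K\ge c_1\varepsilon A/15\ge c_B\Gamma$. ∎

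### C.7 Proof of Theorem 4.3

Take $K=\lceil Nn^{-1-\chi}\rceil$. Since $N\ge n^2$, the fraction $\varepsilon=K/N$ lies in $[n^{-1-\chi},2n^{-1-\chi}]$. Since $b\ge n^{-1/2}$, inequality (6) gives
$$
\frac{c_1}2\le2\sqrt n\,A(n\varepsilon)^{\chi'}+\frac{3A\varepsilon^{\chi'-1}}{\sqrt n}
\le4A\,n^{1/2-\chi\chi'}+3A\,n^{(1+\chi)(1-\chi')-1/2}.
$$
Because $\chi^2=1/2$, the two exponents equal $-\chi(\chi'-\chi)$ and $-(1+\chi)(\chi'-\chi)$. Thus $c_1/2\le7An^{-\chi(\chi'-\chi)}$. ∎

### C.8 Proof of Theorem 4.4

Here $\Theta$ is the unit ball, $\kappa$ is an absolute constant, and $\Lambda$ in (12) is of order $\varepsilon^{-1/2}$. Each block has $m\le K$ pairs. We may assume $\mathrm{Err}\le1/(2\Lambda)$, so that
$$
\mathbb E_{Y\sim\theta}|\Phi(Y)-\theta|\le1/2\qquad(\theta\in\Theta). \tag{17}
$$

Let $H=\sum_iw_iv_iv_i^\top+\lambda I\succ0$ and $\xi_i=w_iv_i^\top H^{-1}v_i$. On $\Theta$, the Hessian of the objective lies between $H/\kappa$ and $H$.

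We first find an influential block. Let $\Delta_i(y)$ be the change in $\Phi$ when label $i$ goes from $0$ to $1$, with the other labels fixed. Optimality gives $\Delta_i^\top H\Delta_i\le\kappa w_i\langle v_i,\Delta_i\rangle$. By Cauchy–Schwarz, $\langle v_i,\Delta_i\rangle\le\kappa\xi_i$. So $\mu(\theta)=\mathbb E_{Y\sim\theta}\Phi(Y)$ satisfies
$$
\operatorname{div}\mu(\theta)=\sum_i\sigma'(z_i(\theta))\,\mathbb E\langle v_i,\Delta_i(Y)\rangle\le\frac\kappa4\sum_i\xi_i .
$$
By (17), $\langle\mu(\theta),\theta\rangle\ge1/2$ on the unit sphere. The divergence theorem then shows that the average of $\operatorname{div}\mu$ over the ball is at least $k/2$. Hence $\sum_i\xi_i\ge n/\kappa$. Some block, with feature vector $v$ and total weight $W$, therefore has $Wv^\top H^{-1}v\ge1/\kappa$.

We now attack this block. By (17) at $\theta=0$, some $y$ has $|\Phi(y)|\le1/2$. Form $y'$ by setting the block to all zeros or all ones, chosen so that its weighted label sum changes by $t$ with $|t|\ge W/2$.

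If $|\Phi(y')|=1$, the parameter has moved by at least $1/2$. Otherwise both minimizers are stationary points. Then $\Phi(y')-\Phi(y)=t\bar H^{-1}v$ for an averaged Hessian $0\prec\bar H\preceq H$, and
$$
|\Phi(y')-\Phi(y)|\ge|t|\,v^\top\bar H^{-1}v\ge\frac1{2\kappa}.
$$
In both cases, (12) gives $S_K\ge1/(2\kappa\Lambda)\ge c\sqrt\varepsilon$. ∎

### C.9 Proof of Theorem 3.5

Parts 1–3 of Lemma B.1 hold for the sign tests over any $\eta$-net of $\mathcal P$, with the same proof. The radii $a_j=\rho_j^{1/q}$ are therefore admissible for the points $p^j$.

Repeat Section C.2 on probability vectors. The fallback is constant and $\|\mathsf c-p^1\|_1\le1$, so (9) gives
$$
\mathrm{Sens}_K\le C\sqrt{L\varepsilon r}+\varepsilon/r\le CL^{1/3}\varepsilon^{2/3}.
$$
If $\zeta\le r/2$, Lemmas B.1(3) and B.3(1) give $\mathrm{Err}\le\eta+2\zeta^{1/q}+2/N^2\le C\zeta^{1/q}$.

For the lower bound, let $n$ be the largest even integer at most $\varepsilon^{-2/3}$. Use $\mathcal V_n$ with $B=1$ and $R=\sqrt n$, and set
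$$
\mathcal P=\{\tfrac12\mathbf 1+\tfrac14z(\theta):\theta\in\Theta\}.
$$
These are the preference vectors of two-response policies with a uniform reference and $\beta=1$. The set is convex, so every ensemble prediction corresponds to a parameter in $\Theta$.

Section C.5 uses only that the link $\sigma:\mathbb R\to[0,1]$ is $1/4$-Lipschitz and has slope at least $1/\kappa$ on $[-B,B]$. It therefore applies, with $\kappa=4$ and $b=1$, to the link $1/2+x/4$ clipped to $[0,1]$.

Suppose $\mathrm{Err}\le c_1/2$. Combining (6) with $S_{nK}\le nS_K$ and $n\le1/(\varepsilon\sqrt n)$ gives
$$
S_K\ge c_1\varepsilon\sqrt n/10\ge c\,\varepsilon^{2/3}. \qquad ∎
$$
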